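# Continuous Multiplier Fields for Gap Functions of Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lagrange and Fenchel-Lagrange gap functions of a vector equilibrium problem are unions over all operator multipliers. We ask when the union can be replaced by one multiplier depending continuously on the point. The spaces are finite-dimensional, the feasible set is given by finitely many differentiable convex inequalities with a Slater point, and the bifunctions are convex in the second variable with a continuous derivative on the diagonal. With at least two criteria and any proper ordering cone, the replacement is possible for all such bifunctions if and only if the feasible set is described, near each of its points, by some of the constraints with linearly independent gradients. In the scalar case, by contrast, affine constraints always suffice. At a non-simple vertex of a polyhedron, with at least three criteria and no more criteria than variables, the replacement fails for an open set of data that includes linear problems. For linear problems with two criteria it never fails.

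**Key words:** Conjugate duality; Vector equilibrium problems; Set-valued gap functions; Operator multipliers; Continuous selections; Constraint qualifications

## 1 Introduction

In the conjugate duality of Tanino [10], the dual variables of a vector optimization problem are linear operators. Altangerel, Boţ and Wanka [1] used its Fenchel version to obtain variational principles for vector equilibrium problems. Altangerel and Wanka [2] then introduced gap functions of Lagrange and Fenchel-Lagrange type. The first of these has the form

$$\gamma_L(x)=\bigcup_{\Lambda}\Phi_L^*(0,\Lambda;x).$$

Under convexity and Slater's condition, each solution $x$ has an operator $\Lambda$ with $0\in\Phi_L^*(0,\Lambda;x)$. This result, like later duality theorems (see [3], [7]), produces the operator one point at a time. We ask whether the search over all operators can be avoided. *Is there a continuous map $x\mapsto\Lambda(x)$ such that $x\mapsto\Phi_L^*(0,\Lambda(x);x)$ is already a gap function?* We call such a map a continuous multiplier field.

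Two classical constructions apply to scalar problems. If the active gradients are linearly independent, the least squares multipliers of Fletcher [4] and of Glad and Polak [5] are continuous. If the constraints are affine, Hoffman's lemma [8] gives continuous multipliers without any independence. Han and Pang [6] study continuous selections for parametric variational inequalities, and Wachsmuth [11] characterizes linear independence by the uniqueness of multipliers for all objectives. We know of no corresponding study of operator multipliers. These are far from unique even under linear independence, since an operator has to work for only one weight of the criteria, and this weight may jump from point to point.

We work with $n$ variables, $m$ criteria and finitely many differentiable convex constraints satisfying Slater's condition. The bifunctions are cone-convex in the second variable and have a continuous derivative on the diagonal. Our main result, Theorem 4.1, says that for $m\ge2$ the first construction is in essence the only general one. All these problems have continuous multiplier fields if and only if linear independence holds at each point after locally redundant constraints are deleted. Sufficiency is an adaptation of [4] and [5]; the new part is necessity. For affine constraints the condition means that the polyhedron is simple, and Theorem 4.2 shows that for $3\le m\le n$ the failure at a non-simple vertex is stable under perturbation of the bifunction.

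Section 2 translates the gap function property into a condition on weights and scalar multipliers. Section 3 determines what continuity forces on a multiplier field and on the constraints. The results on gap functions are in Section 4.

## 2 Mathematical preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ be Euclidean spaces. Let $C\subseteq Y$ be a pointed closed convex cone with nonempty interior and dual cone $C^*$. We write $y<y'$ if $y'-y\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$. The set of *weights*

$$\Delta=\{c\in C^*\mid\langle c,e\rangle=1\}$$

is compact and convex, and has dimension $m-1$.

A point $\hat y\in Y\cup\{\pm\infty\}$ belongs to the weak supremum $\operatorname{WSup}Z$ of $Z\subseteq Y$ if no $z\in Z$ satisfies $\hat y<z$, while every $y<\hat y$ satisfies $y<z$ for some $z\in Z$. We use two immediate consequences. If $0\in Z$, then no point of $\operatorname{WSup}Z$ is less than $0$, and

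$$0\in\operatorname{WSup}Z\iff Z\cap\operatorname{int}C=\varnothing .$$

Throughout the paper,

$$K=\{x\in X\mid g_i(x)\le0,\ i=1,\dots,p\},$$

where the $g_i:X\to\mathbb R$ are convex and continuously differentiable, and some $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$. For $x\in K$, let $I(x)$ be the set of active indices, let $a_i(x)=\nabla g_i(x)$, and let $A(x)$ be the matrix with columns $a_i(x)$. By Slater's condition, the normal cone to $K$ at $x$ is

$$N(x)=\operatorname{cone}\{a_i(x)\mid i\in I(x)\}.$$

Hence $u\in N(x)$ if and only if the convex set

$$M(x,u)=\{\lambda\in\mathbb R^p_+\mid A(x)\lambda=u,\ \lambda_i=0\text{ for }i\notin I(x)\}$$

is nonempty. The mappings $N$ and $M$ have closed graphs. By convexity,

$$\sum_i\lambda_i|g_i(\hat x)|\le\langle u,x-\hat x\rangle\qquad\text{for }\lambda\in M(x,u). \tag{2.1}$$

Thus $M$ is locally bounded, active gradients are nonzero, and $N(x)$ is pointed.

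**Definition 2.1** *A bifunction $f:K\times X\to Y$ is called admissible if, for every $x\in K$, the map $f(x,\cdot)$ is $C$-convex, vanishes at $x$ and is differentiable at $x$, and if its derivative $F(x)\in\mathcal L(X,Y)$ at $x$ depends continuously on $x$.*

Every continuous $F$ arises in this way, from $f(x,y)=F(x)(y-x)$. The vector equilibrium problem is to find $x\in K$ with

$$(VEP)\qquad f(x,y)\not<0\quad\text{for all }y\in K.$$

As in [2], a set-valued map $\gamma$ on $K$ is a *gap function* if none of its values contains a point less than $0$, and $0\in\gamma(x)$ exactly when $x$ solves $(VEP)$. The gap functions of [2] are the unions, over $T\in\mathcal L(X,Y)$ and $\Lambda\in\mathcal L(\mathbb R^p,Y)$, of the sets

$$\begin{aligned}
\Phi_F^*(0,T;x)&=\operatorname{WSup}\{T(v-y)-f(x,v)\mid v\in X,\ y\in K\},\\
\Phi_L^*(0,\Lambda;x)&=\operatorname{WSup}\{\Lambda(g(y)+s)-f(x,y)\mid y\in X,\ s\in\mathbb R^p_+\},\\
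\Phi_{FL}^*(0,T,\Lambda;x)&=\operatorname{WSup}\{T(v-y)+\Lambda(g(y)+s)-f(x,v)\mid v,y\in X,\ s\in\mathbb R^p_+\}.
\end{aligned}$$

In [2] the variable $v$ in the first line is restricted to $K$, which changes nothing below.

Each of the three sets in braces contains $-f(x,K)$, and in particular $0$. So for any choice of operators, no weak supremal point is less than $0$, and $0$ can be one only if $x$ solves $(VEP)$. The only issue is whether every solution is detected.

**Definition 2.2** *A map $\Lambda:K\to\mathcal L(\mathbb R^p,Y)$ is called a multiplier field for $f$ if $x\mapsto\Phi_L^*(0,\Lambda(x);x)$ is a gap function for $(VEP)$.*

It is convenient to pass to transposes and write

$$G(x)=-F(x)^{\top},\qquad L(x)=-\Lambda(x)^{\top}.$$

We also call $L$ a multiplier field. For $G\in\mathcal L(Y,X)$ put

$$W(x,G)=\{c\in\Delta\mid Gc\in N(x)\}.$$

**Proposition 2.1** *Let $f$ be admissible and $x\in K$.*

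*(i) The point $x$ solves $(VEP)$ if and only if $W(x,G(x))\ne\varnothing$.*

*(ii) We have $0\in\Phi_L^*(0,\Lambda(x);x)$ if and only if*

$$L(x)c\in M(x,G(x)c)\quad\text{for some }c\in\Delta. \tag{2.2}$$

*Such a weight $c$ belongs to $W(x,G(x))$.*

*(iii) If $0\in\Phi^*_{FL}(0,T,\Lambda(x);x)$ for some $T$, then $0\in\Phi_L^*(0,\Lambda(x);x)$. The converse holds with $T=F(x)$.*

*(iv) If $x$ solves $(VEP)$, then $0\in\Phi_F^*(0,F(x);x)$.*

**Proof:** The convex set $f(x,K)+C$ misses $-\operatorname{int}C$ if and only if $x$ minimizes $\langle c,f(x,\cdot)\rangle$ on $K$ for some $c\in\Delta$. This gives (i).

Let $0\in\Phi_L^*(0,\Lambda(x);x)$. The map $(y,r)\mapsto f(x,y)-\Lambda(x)r$ is $C$-convex on the convex set $\{(y,r)\mid r\ge g(y)\}$. By separation there is $c\in\Delta$ such that, with $\lambda=L(x)c$,

$$\langle c,f(x,y)\rangle+\langle\lambda,g(y)+s\rangle\ge0\qquad\text{for all }y\in X,\ s\in\mathbb R^p_+.$$

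Varying $s$ gives $\lambda\ge0$. Taking $y=x$ and $s=0$ gives $\langle\lambda,g(x)\rangle=0$. Differentiating at the minimizer $y=x$ then gives (2.2).

Conversely, let (2.2) hold and put $\lambda=L(x)c$. For all $v,y\in X$ and $s\in\mathbb R^p_+$, convexity yields

$$\langle c,f(x,v)-F(x)(v-y)\rangle\ge\langle c,F(x)(y-x)\rangle=-\sum_i\lambda_i\langle a_i(x),y-x\rangle\ge-\langle\lambda,g(y)+s\rangle .$$

Hence $0\in\Phi_{FL}^*(0,F(x),\Lambda(x);x)$. For every $T$, the set defining $\Phi_L^*$ is contained in the set defining $\Phi_{FL}^*$. This proves (ii) and (iii).

Finally, the first inequality of the last display, with $c\in W(x,G(x))$ and $y\in K$, proves (iv). □

Thus the Fenchel gap function never needs the union, and the question is the same for the other two.

**Proposition 2.2** *Let $x\in K$, let $\xi\ne0$ belong to the polar cone $N(x)^\circ$, and let $u\in N(x)\cap\xi^\perp$. Then there are $x_k\in K\setminus\{x\}$, $u_k\in N(x_k)$ and $\delta_k\to0$ such that $x_k\to x$, $|u_k-u|=\delta_k$, and*

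$$\langle v,\xi\rangle\ge-\delta_k|v|\qquad\text{for all }v\in N(x_k). \tag{2.3}$$

**Proof:** Let $t_k\downarrow0$, and let $x_k$ be the projection of $x+t_k(\xi+u)$ onto $K$. Then $\xi_k=(x_k-x)/t_k$ is the projection of $\xi+u$ onto $(K-x)/t_k$. These sets increase, and their union is dense in $N(x)^\circ$. Hence $\xi_k$ converges to the projection of $\xi+u$ onto $N(x)^\circ$, which is $\xi$. In particular $x_k\ne x$ for large $k$.

Put $u_k=\xi+u-\xi_k\in N(x_k)$ and $\delta_k=|\xi_k-\xi|$. Inequality (2.3) follows from $\langle v,\xi_k\rangle\ge0$. □

We call a face of $N(x)$ *thin* if its dimension is less than $n$. Since $N(x)$ is polyhedral, every thin face has the form $N(x)\cap\xi^\perp$ with $0\ne\xi\in N(x)^\circ$. Every boundary point of $N(x)$ in $X$ lies in a thin face.

## 3 Consequences of continuity

### 3.1 Forced multipliers

Condition (2.2) concerns a single weight. The next result shows that nearby data can dictate which weight this is.

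**Proposition 3.1** *Let $Q$ be a thin face of $N(x)$, let $G:Y\to\operatorname{span}Q$ be linear, and let $c^*$ be an exposed point of $W(x,G)$. Then there are $x_k\in K\setminus\{x\}$ and $G_k\in\mathcal L(Y,X)$ such that $x_k\to x$, $G_k\to G$, $c^*\in W(x_k,G_k)$, and every sequence $c_k\in W(x_k,G_k)$ converges to $c^*$.*

**Proof:** Write $Q=N(x)\cap\xi^\perp$ as above and apply Proposition 2.2 to $u=Gc^*$. Since $\langle c,e\rangle=1$ on $\Delta$, there is $\theta\in Y$ with

$$\langle c^*,\theta\rangle=0<\langle c,\theta\rangle\qquad\text{for all }c\in W(x,G)\setminus\{c^*\}.$$

Choose $\eta_k>0$ with $\eta_k\to0$ and $\delta_k/\eta_k\to0$, and define

$$G_kc=Gc+\langle c,e\rangle(u_k-u)-\eta_k\langle c,\theta\rangle\xi .$$

Then $G_k\to G$ and $G_kc^*=u_k\in N(x_k)$.

Let $c_k\in W(x_k,G_k)$. We apply (2.3) to $v=G_kc_k$. Since $\langle Gc_k,\xi\rangle=0$, we obtain

$$\eta_k\langle c_k,\theta\rangle|\xi|^2\le\delta_k\big(|\xi|+|G_kc_k|\big).$$

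Every cluster point $\bar c$ of $(c_k)$ therefore satisfies $\langle\bar c,\theta\rangle\le0$. It also lies in $W(x,G)$, because $N$ has a closed graph. Hence $\bar c=c^*$. □

For the rest of this section we fix a boundary point $x_0$ of $K$. We write $N=N(x_0)$ and $a_i=a_i(x_0)$, and put

$$E_I=\operatorname{span}\{a_i\mid i\in I\}\qquad\text{for }I\subseteq I(x_0).$$

**Definition 3.1** *Let $P\ne\{0\}$ be a thin face of $N$.*

*(i) A vector $u\in P$ is generic in $P$ if $u\in E_I$ implies $P\subseteq E_I$, for every $I\subseteq I(x_0)$.*

*(ii) A set $I\subseteq I(x_0)$ is attached to $P$ if there are $z_j\in K\setminus\{x_0\}$ and $u_j\in N(z_j)$ such that $z_j\to x_0$, $I(z_j)=I$, and $u_j$ converges to a vector generic in $P$.*

Generic vectors are dense in $P$, since only finitely many proper subspaces of $\operatorname{span}P$ have to be avoided.

**Proposition 3.2** *Every thin face $P\neq\{0\}$ of $N$ has an attached set $I$ such that $a_i\in P$ for all $i\in I$.*

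**Proof:** Write $P=N\cap\xi^\perp$ with $0\neq\xi\in N^\circ$, and apply Proposition 2.2 to a vector generic in $P$. Pass to a subsequence on which $I(x_k)=I$ is constant. For $i\in I$, inequality (2.3) with $v=a_i(x_k)$ gives $\langle a_i,\xi\rangle\ge0$ in the limit. Hence $a_i\in P$. □

The next proposition is the only step that uses $m\ge2$.

**Proposition 3.3** *Let $m\ge2$, and suppose that every admissible bifunction has a continuous multiplier field. Let $I_1,\dots,I_q$ be attached to thin faces $P_1,\dots,P_q$ of $N$. Then*

$$\operatorname{span}P_1\cap\dots\cap\operatorname{span}P_q\subseteq E_{I_1\cap\dots\cap I_q}. \tag{3.1}$$

**Proof:** We may assume that the sets $I_l$ are distinct. Let $d$ belong to the left-hand side of (3.1). Choose $c^0\in\operatorname{ri}\Delta$. As $m\ge2$, there is $w\in Y\setminus\{0\}$ with $\langle c^0,w\rangle=0$. Put

$$G_0c=\langle c,w\rangle d .$$

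We construct a continuous map $G(\cdot)$ with $G(x_0)=G_0$ and examine its multiplier field.

*Step 1: faces at nearby points.* Fix one pair $(I,P)=(I_l,P_l)$, with sequences $z_j\to x_0$ and $u_j\to u$ as in Definition 3.1. Since $P$ is thin, there are vectors $u'\notin N$ arbitrarily close to $u$. Each such $u'$ lies outside $N(z_j)$ for large $j$, so the segment $[u_j,u']$ meets the boundary of $N(z_j)$. Consequently there are thin faces $Q_j$ of $N(z_j)$ and vectors $u_j'\in Q_j$ with $u_j'\to u$.

After passing to a subsequence, the $z_j$ are distinct and

$$Q_j=\operatorname{cone}\{a_i(z_j)\mid i\in I'\}$$

for a fixed $I'\subseteq I$. By (2.1) the coefficients of $u_j'$ are bounded, so $u\in E_{I'}$. Genericity of $u$ gives $d\in E_{I'}$, say $d=\sum_{i\in I'}\alpha_ia_i$.

Choose $\varepsilon_j\downarrow0$ and define

$$G_{z_j}c=\langle c,w\rangle\sum_{i\in I'}\alpha_ia_i(z_j)+\varepsilon_j\langle c,e\rangle\sum_{i\in I'}a_i(z_j).$$

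Then $G_{z_j}\to G_0$. Moreover, $G_{z_j}$ maps $Y$ into $\operatorname{span}Q_j$, and $G_{z_j}c^0\in\operatorname{ri}Q_j$. Thus $W(z_j,G_{z_j})$ contains a neighborhood of $c^0$ in $\Delta$, and so it spans $Y$. A compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem, see [9, Section 18]). Hence $W(z_j,G_{z_j})$ has $m$ linearly independent exposed points.

*Step 2: the bifunction.* Carry out Step 1 for $l=1,\dots,q$. The resulting points $z$ are distinct and accumulate only at $x_0$. Surround them by pairwise disjoint balls of radii less than $|z-x_0|/2$.

At each $z$, apply Proposition 3.1 to each of the $m$ exposed points. This gives $m$ sequences $(x_k,G_k)\to(z,G_z)$. By passing to subsequences we arrange that all their points $x_k$ are distinct and lie in the ball around $z$, and that $\|G_k-G_z\|\le|z-x_0|$.

The point $x_0$, the points $z$ and all the points $x_k$ form a compact subset of $K$. The assignments

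$$G(x_0)=G_0,\qquad G(z)=G_z,\qquad G(x_k)=G_k$$

define a continuous map on this set. Extend it continuously to $K$ by Tietze's theorem, and put $f(x,y)=-G(x)^{\top}(y-x)$. This bifunction is admissible, so it has a continuous multiplier field $L$.

*Step 3: passage to the limit.* Consider the sequence $(x_k)$ belonging to a point $z$ and an exposed point $c^*$. Each $x_k$ solves $(VEP)$, so

$$L(x_k)c_k\in M(x_k,G_kc_k)\qquad\text{for some }c_k\in W(x_k,G_k).$$

By Proposition 3.1, $c_k\to c^*$, and hence $L(z)c^*\in M(z,G_zc^*)$. This holds for $m$ linearly independent vectors $c^*$. Therefore

$$A(z)L(z)=G_z,$$

and the rows of $L(z)$ with indices outside $I(z)$ vanish.

Now let $z\to x_0$ along each of the $q$ sequences. We obtain $A(x_0)L(x_0)=G_0$, and the rows of $L(x_0)$ with indices outside $I_1\cap\dots\cap I_q$ vanish. Applying this to a vector $c$ with $\langle c,w\rangle=1$ gives $d\in E_{I_1\cap\dots\cap I_q}$. □

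### 3.2 Linear independence

**Definition 3.2** *The constraints satisfy condition $(LI)$ at $x_0\in K$ if there are a set $J\subseteq I(x_0)$ and a neighborhood $V$ of $x_0$ such that the gradients $a_i(x_0)$, $i\in J$, are linearly independent and*

$$K\cap V=\{x\in V\mid g_i(x)\le0,\ i\in J\}.$$

At interior points of $K$ the condition holds with $J=\varnothing$. We now derive it at the boundary point $x_0$ from (3.1). Recall that a cone is *simplicial* if it is generated by linearly independent vectors.

**Proposition 3.4** *If (3.1) holds for all attached sets, then $N$ is simplicial.*

**Proof:** Otherwise, let $P_0$ be a non-simplicial face of $N$ of least dimension $r$. Then $r\ge3$, and $P_0$ has more than $r$ facets.

A facet $P_1$ of $P_0$ is simplicial. So it has $r-1$ faces of dimension $r-2$, and each of these lies in exactly one other facet of $P_0$. Hence some facet $P_2$ of $P_0$ satisfies $\dim(P_1\cap P_2)<r-2$.

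Both $P_1$ and $P_2$ are thin faces of $N$. Let $I_1$ and $I_2$ be attached to them as in Proposition 3.2. Then (3.1) gives

$$\operatorname{span}P_1\cap\operatorname{span}P_2\subseteq E_{I_1\cap I_2}\subseteq\operatorname{span}(P_1\cap P_2).$$

This is impossible, since the space on the left has dimension $r-2$. □

For nonlinear constraints more is needed. A constraint may be indispensable arbitrarily close to $x_0$ although its gradient at $x_0$ is a nonnegative combination of the others.

**Proposition 3.5** *If (3.1) holds for all attached sets, then $(LI)$ holds at $x_0$.*

**Proof:** If $n=1$, any single active constraint describes $K$ near $x_0$. So let $n\ge2$. Then the extreme rays of $N$ are thin faces.

*Step 1: the choice of $J$.* For an extreme ray $\rho$, apply (3.1) to the finitely many sets that are attached to thin faces containing $\rho$. Their intersection is nonempty, because $\rho\neq\{0\}$. By Proposition 3.2, one of these sets consists of indices whose gradients lie in $\rho$. So there is an index $i_\rho$ with $a_{i_\rho}\in\rho$ such that

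$$i_\rho\in I\quad\text{whenever $I$ is attached to a thin face containing }\rho. \tag{3.2}$$

Let $J$ be the set of these indices. By Proposition 3.4, the vectors $a_i$, $i\in J$, are linearly independent and generate $N$.

*Step 2: at every boundary point of $K$ near $x_0$, some constraint from $J$ is active.* Suppose not. Then there are boundary points $y_j\to x_0$ with $g_i(y_j)<0$ for all $i\in J$. Choose unit vectors $\nu_j\in N(y_j)$. After passing to a subsequence,

$$\nu_j\to\nu\in N,\qquad \frac{y_j-x_0}{|y_j-x_0|}\to\xi\in N^\circ .$$

Since $\langle\nu_j,y_j-x_0\rangle\ge0$, we have $\langle\nu,\xi\rangle=0$. The face $P$ of $N$ with $\nu\in\operatorname{ri}P$ is therefore thin. Write $P=\operatorname{cone}\{a_i\mid i\in J'\}$ with $\varnothing\ne J'\subseteq J$. Choose small numbers $\omega_i>0$, $i\in J'$, such that

$$u=\nu-\sum_{i\in J'}\omega_ia_i$$

is a generic vector of $P$.

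Let $z_j$ be the minimizer on $K$ of the strongly convex function

$$\varphi_j(x)=-\langle\nu_j,x-y_j\rangle+\sum_{i\in J'}\omega_ig_i(x)+|x-y_j|^2 .$$

The first and last terms are nonnegative on $K$ and vanish at $y_j$. Hence

$$\sum_{i\in J'}\omega_ig_i(z_j)\le\sum_{i\in J'}\omega_ig_i(y_j)<0, \tag{3.3}$$

and in particular $z_j\ne x_0$. Strong convexity, the optimality of $z_j$ and $u\in N$ give

$$2|z_j-x_0|^2\le-\langle\nabla\varphi_j(x_0),z_j-x_0\rangle\le|\nabla\varphi_j(x_0)+u|\,|z_j-x_0| .$$

As $\nabla\varphi_j(x_0)\to-u$, it follows that $z_j\to x_0$. The normals $-\nabla\varphi_j(z_j)\in N(z_j)$ then converge to $u$.

Along a subsequence, $I(z_j)$ is thus a fixed set attached to $P$. By (3.2) it contains $J'$, which contradicts (3.3).

*Step 3: the local description.* Let $V$ be an open ball around $x_0$ in which the assertion of Step 2 holds. Choose $x'\in V$ with $g_i(x')<0$ for all $i$. Suppose that some $x\in V\setminus K$ satisfies $g_i(x)\le0$ for all $i\in J$. Then the segment $[x',x)$ contains a boundary point of $K$ at which $g_i<0$ for all $i\in J$. This contradicts Step 2. □

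## 4 Gap functions with a single multiplier field

### 4.1 Differentiable convex constraints

**Theorem 4.1** *Let $K\subseteq\mathbb R^n$ be given by finitely many differentiable convex inequalities satisfying Slater's condition. Let $Y=\mathbb R^m$, $m\ge2$, be ordered by a pointed closed convex cone with nonempty interior. The following assertions are equivalent.*

*(i) For every admissible $f$ there is a continuous $\Lambda(\cdot)$ such that $x\mapsto\Phi_L^*(0,\Lambda(x);x)$ is a gap function for $(VEP)$.*

*(ii) For every admissible $f$ there are continuous $T(\cdot)$ and $\Lambda(\cdot)$ such that $x\mapsto\Phi_{FL}^*(0,T(x),\Lambda(x);x)$ is a gap function for $(VEP)$.*

*(iii) Condition $(LI)$ holds at every point of $K$.*

*(iv) There is a continuous map $R:K\to\mathcal L(X,\mathbb R^p)$ such that $R(x)u\in M(x,u)$ for all $x\in K$ and $u\in N(x)$.*

*In this case $\Lambda(x)=F(x)R(x)^\top$ and $T(x)=F(x)$ serve in (i) and (ii) for every admissible $f$.*

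**Proof:** Assertions (i) and (ii) are equivalent by Proposition 2.1(iii). Propositions 3.3 and 3.5 show that (i) implies (iii).

Assume (iii). For $x_0\in K$, take $J$ and $V$ as in Definition 3.2. We may suppose that $V$ is open and that the vectors $a_i(x)$, $i\in J$, are independent for all $x\in V$. Let $R_V(x)u$ be the vector of least squares coefficients of $u$ with respect to these vectors, extended by zeros outside $J$. The map $R_V$ is continuous on $V$.

For $x\in K\cap V$, the cone $N(x)$ is generated by the $a_i(x)$ with $i\in J\cap I(x)$. Hence $R_V(x)u\in M(x,u)$ for all $u\in N(x)$. Since the sets $M(x,u)$ are convex, a partition of unity combines the maps $R_V$ into a map $R$ as in (iv).

Finally, assume (iv) and put $\Lambda=FR^\top$, that is, $L=RG$. At a solution $x$, condition (2.2) holds for every weight in the nonempty set $W(x,G(x))$. This gives (i), and Proposition 2.1(iii) gives the last assertion. □

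**Remark 4.1** In (i) the field may depend on $f$ in an arbitrary way. The theorem shows that it can then be chosen linear in $F(x)$. If all active gradients are independent at every point of $K$, one can use the formula of Glad and Polak [5],

$$R(x)=\Big(A(x)^\top A(x)+\operatorname{diag}\big(g_i(x)^2\big)\Big)^{-1}A(x)^\top .$$

**Remark 4.2** Multipliers of rank one suffice at each single solution, but not for a continuous field. Let $n=m=p=2$ and $g_i(x)=x_i$, and let $G$ be a constant isomorphism with $\mathbb R^2_+\subseteq G(C^*)$. On each of the two open edges of $K$ the weight is unique. Letting $x\to0$ along both edges in (2.2) gives $L(0)=G$, which has rank two.

### 4.2 Affine constraints

Now let $g(x)=A^\top x-b$. Then $(LI)$ holds at $x$ if and only if $N(x)$ is simplicial. So for $m\ge2$, the assertions of Theorem 4.1 hold exactly when $K$ is a *simple* polyhedron, meaning that all its normal cones are simplicial. For example, they fail for every affine description of the $\ell_1$-ball in dimension $n\ge3$.

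For $x\in K$, the multiplier set can be written as

$$M(x,u)=\{\lambda\in\mathbb R^p_+\mid A\lambda=u,\ \langle b,\lambda\rangle=\langle u,x\rangle\}. \tag{4.1}$$

The first part of the next proposition is the classical scalar fact mentioned in the introduction. It shows that the assumption $m\ge2$ in Theorem 4.1 cannot be dropped.

**Proposition 4.1** *Let the constraints be affine. An admissible bifunction has a continuous multiplier field in each of the following cases:*

*(i) $m=1$;*

*(ii) $m=2$ and $F$ is constant.*

**Proof:** (i) By Hoffman's lemma [8], the solution set of a system of linear equations and inequalities is Lipschitz in the right-hand side, in the Hausdorff metric, wherever it is nonempty. By (4.1), the element of least norm of $M(x,u)$ is therefore continuous on the graph of $N$.

Here $\Delta$ consists of one weight $c$. Let $L(x)c$ be the element of least norm of $M(x,G(x)c)$ on the closed solution set of $(VEP)$, and extend $L$ to $K$ by Tietze's theorem.

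(ii) Write $\Delta=\{c_t\mid t\in[0,1]\}$ with $c_t=(1-t)c_0+tc_1$, and put

$$\varphi(t)=\sup_{x\in K}\langle Gc_t,x\rangle .$$

The solutions of $(VEP)$ are the maximizers of these linear programs. We may assume that there is at least one. Then $\varphi$ is finite on a closed interval, where it is convex and piecewise affine. Let $t_0<\dots<t_q$ be its breakpoints, including the ends, and let $\sigma_1<\dots<\sigma_q$ be its slopes.

A maximizer for some $t\in(t_{k-1},t_k)$ is also a maximizer for $t_k$. So every solution is a maximizer for some $t_k$. By (4.1), one vector $\lambda^k$ belongs to $M(x,Gc_{t_k})$ for all maximizers $x$ for $t_k$.

If $q=0$, any constant $L$ with $Lc_{t_0}=\lambda^0$ is a multiplier field. Otherwise, define $L_k\in\mathcal L(Y,\mathbb R^p)$ by

$$L_kc_{t_{k-1}}=\lambda^{k-1},\qquad L_kc_{t_k}=\lambda^k\qquad(k=1,\dots,q).$$

Let $\widehat L(\sigma)$ be the piecewise affine interpolation of the values $\widehat L(\sigma_k)=L_k$, constant for $\sigma\le\sigma_1$ and for $\sigma\ge\sigma_q$. Put

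$$L(x)=\widehat L\big(\langle G(c_1-c_0),x\rangle\big).$$

If $x$ is a maximizer for $t_k$, then $\langle G(c_1-c_0),x\rangle$ is a subgradient of $\varphi$ at $t_k$. It therefore lies in $[\sigma_k,\sigma_{k+1}]$, where $\sigma_0=-\infty$ and $\sigma_{q+1}=+\infty$. Hence $L(x)c_{t_k}=\lambda^k$, and (2.2) holds. □

The bifunctions constructed in Proposition 3.3 are special, and we do not claim that they are monotone. With three or more criteria, a failure can already be forced by the value of $F$ at one point.

**Theorem 4.2** *Let the constraints be affine, let $x_0$ be a vertex of $K$ whose normal cone is not simplicial, and let $3\le m\le n$. Then there is a nonempty open set $\mathcal O\subseteq\mathcal L(X,Y)$ such that no admissible bifunction with $F(x_0)\in\mathcal O$ has a continuous multiplier field.*

**Proof:** Write $N=N(x_0)$. This cone is pointed and has nonempty interior.

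*Step 1: four normals that cannot be lifted.* Consider quadruples $u_1,\dots,u_4\in N$ with $u_1+u_2=u_3+u_4$. Call such a quadruple *liftable* if there are $\lambda^k\in M(x_0,u_k)$ with $\lambda^1+\lambda^2=\lambda^3+\lambda^4$.

Suppose that all quadruples are liftable. Then $N$ inherits the Riesz decomposition property from $\mathbb R^p_+$: two equal sums of two vectors of $N$ have a common refinement in $N$. By induction the same holds for sums of any length.

Since $N$ is not simplicial, a linear dependence among the generators of its extreme rays gives two equal nonzero sums supported on disjoint sets of extreme rays. Each term of a common refinement would lie on two different extreme rays and so would vanish. This is a contradiction.

So some quadruple is not liftable. By (2.1), the liftable quadruples form a closed set. Adding the same small interior vector of $N$ to all four terms, we obtain a non-liftable quadruple in $\operatorname{int}N$.

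*Step 2: the open set.* This quadruple spans a space of dimension at most three, so it lies in a subspace $S\subseteq X$ of dimension $m$. The cone $S\cap N$ is closed and pointed. A linear automorphism of $S$ can therefore compress it into an arbitrarily narrow cone. Hence there is an isomorphism $G_0:Y\to S$ with

$$G_0^{-1}(N)\setminus\{0\}\subseteq\operatorname{int}C^* .$$

Put $c_k=G_0^{-1}u_k$, so that $c_1+c_2=c_3+c_4$. Every $G$ sufficiently close to $G_0$ has the following two properties.

a. $G^{-1}(N)\setminus\{0\}\subseteq\operatorname{int}C^*$.

b. The vectors $Gc_1,\dots,Gc_4$ form a non-liftable quadruple in $N$.

We also impose a third condition, which is open and dense.

c. For each face $P$ of $N$, the map $Y\to X/\operatorname{span}P$ induced by $G$ has maximal rank.

Let $\mathcal O$ consist of the operators $-G^\top$, where $G$ lies in a small open ball around $G_0$ and satisfies c.

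*Step 3: forced multipliers.* Let $F(x_0)\in\mathcal O$, write $G=G(x_0)$, and suppose that $L$ is a continuous multiplier field. By a, the polyhedral cone $G^{-1}(N)$ is pointed. Let $c\in\Delta$ span one of its extreme rays, and let $P$ be the face of $N$ with $Gc\in\operatorname{ri}P$.

Extremality gives $G^{-1}(\operatorname{span}P)=\mathbb Rc$. By c, the induced map $Y\to X/\operatorname{span}P$ is then surjective, and $P$ has codimension $m-1>0$.

For $x$ near $x_0$, the map induced by $G(x)$ is also surjective. Its kernel is a line close to $\mathbb Rc$. As $c\in\operatorname{int}C^*$, this line contains exactly one weight $c(x)$, and $c(x)\to c$ as $x\to x_0$. Moreover $G(x)c(x)\in P$, because $Gc\in\operatorname{ri}P$.

There are points $x\in K$ arbitrarily close to $x_0$ with $N(x)=P$. At these points $W(x,G(x))=\{c(x)\}$, so

$$L(x)c(x)\in M(x,G(x)c(x)).$$

In the limit, $L(x_0)c\in M(x_0,Gc)$.

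The graph of $M(x_0,\cdot)$ is a convex cone, so this inclusion extends from the extreme rays to all $c\in G^{-1}(N)$. The vectors $L(x_0)c_k$ then lift the quadruple in b, which is a contradiction. □

**Remark 4.3** For $F_0\in\mathcal O$ and $\tau\ge0$, Theorem 4.2 applies to $f(x,y)=h(y)-h(x)$ with

$$h(x)=F_0x+\tau|x-x_0|^2e .$$

It thus covers linear and strongly convex vector optimization problems. Together with Theorem 4.1, it shows that for $3\le m\le n$ a polytope is simple if and only if every linear vector optimization problem on it has a continuous multiplier field. By Proposition 4.1, this equivalence fails for $m\le2$ when $n\ge3$.

Finally, one may allow a union over several fields. For affine constraints, finitely many continuous fields always suffice. Indeed, for each set $J$ of independent gradients, take the field $F(x)R_J^\top$, where $R_J$ is the corresponding least squares operator. By Carathéodory's theorem, one of these fields satisfies (2.2) at each solution. However, the number of fields needed is not bounded in terms of $n$ and $m$.

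**Example 4.1** Let $n=m=3$ and $p\ge4$, and put

$$g_i(x)=\langle a_i,x\rangle,\qquad a_i=\Big(\cos\tfrac{2\pi i}{p},\ \sin\tfrac{2\pi i}{p},\ 1\Big).$$

Let $G$ be a constant isomorphism with $N(0)\subseteq G(C^*)$. Suppose that

$$x\mapsto\bigcup_{k=1}^q\Phi_L^*(0,\Lambda_k(x);x)$$

is a gap function, where $\Lambda_1,\dots,\Lambda_q$ are continuous.

Every point in the relative interior of the $i$-th facet of $K$ is a solution, and its only weight is a multiple of $G^{-1}a_i$. Let such points tend to $0$. Then (2.2) shows that, for some $k$, the vector $L_k(0)G^{-1}a_i$ is the $i$-th unit vector of $\mathbb R^p$. Each $L_k(0)$ has rank at most three, so $q\ge p/3$.
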